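# Consistency of Fuzzy Model-Based Reinforcement Learning for Almost Every Placement of the Discontinuities

Claude

*Autonomous unpublished manuscript*

***Abstract*— Consistency proofs for fuzzy Q-iteration assume continuous dynamics and rewards. We consider discounted problems on compact spaces in which both switch among finitely many continuous pieces, according to the signs of continuous guard functions. For almost every state-dependent perturbation of the guards, we show that the computed value converges to the optimal value at almost every state, however the state and action discretizations are refined. A cautious variant of the algorithm also gives near-optimal policies. For Lipschitz data and Gaussian perturbations of smoothness greater than one, we determine the worst-case expected error at resolution $\delta$, up to the exponent. It is a power of $1/\log(1/\delta)$ for deterministic problems and a power of $1/\log\log(1/\delta)$ for stochastic problems. It is at most a power of $\delta$ if the dynamics is continuous and each guard has a preferred side at each state.**

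## I. Introduction

Reinforcement learning in continuous spaces relies on approximation. An approximate algorithm is *consistent* if its error vanishes as the approximator is refined. Buşoniu, Ernst, De Schutter, and Babuška [1], [2] proved that fuzzy Q-iteration is consistent under Lipschitz assumptions. In [1], they also observed erratic performance after adding a discontinuous term to the reward. This raises the question of how much continuity is really needed. The question matters because goal regions, obstacles, contacts, and switches all produce discontinuities.

The general consistency theorems for quantized models [3], [4] require a continuous reward and a weakly continuous transition kernel. Symbolic methods [5] allow semicontinuous data, but use set-valued over-approximations and converge to a worst-case value. For hybrid systems, continuity of the optimal cost is known under well-posedness hypotheses that must be verified separately [6]. The difficulty is that a maximizing controller can steer onto a discontinuity, even if it has zero volume. The problem then has an optimistic and a pessimistic value, which may differ.

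In this paper, we show that these two values almost always coincide. The dynamics and the reward consist of finitely many continuous pieces on compact spaces, and the noise may be degenerate or absent. No controllability, transversality, or density assumption is made, and the state and action resolutions are unrelated. There are three main results.

1. Fuzzy Q-iteration gives the optimal value in the limit, at almost every state, for all state-dependent perturbations of the switching surfaces outside countably many Lipschitz hypersurfaces. A cautious variant gives near-optimal policies (Theorem 1).
2. For Lipschitz data and Gaussian perturbations of smoothness greater than one, the expected error is at most a power of $1/\log\log(1/\delta)$. This improves to a power of $1/\log(1/\delta)$ for deterministic problems. It improves to a power of $\delta$ for continuous dynamics with monotone reward jumps (Theorem 2).
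3. The first two rates are sharp up to the exponent. The lower bounds hold for every method whose action set is fixed before the perturbation is drawn (Theorem 3).

When one side of a surface is always better, an almost-everywhere statement is elementary, because the value is monotone in the threshold. In general, a trajectory may need one side at one time and the other side later. Our argument rests on the fact that the optimistic problem has a *stationary* solution. The side it needs is therefore a function of the state, and a single displacement of the surfaces serves all time steps.

Several tools are borrowed. Enclosing a monotone scheme between semicontinuous bounds is standard [7]. The cone argument for exceptional sets follows [8]; see [9] for generic well-posedness in optimization. Random perturbation of the data is the viewpoint of smoothed analysis [10], which has been applied to the running time of policy iteration on finite models [11], [12]. Lemma 3 is in the spirit of the gap estimates of [13]. Lemma 4 uses an increment argument of the kind found in regularity lemmas [14].

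Section II describes the problem, and Section III presents the algorithms. Section IV proves consistency, and Section V derives the rates. Section VI gives lower bounds and examples. Section VII concludes.

## II. Reinforcement Learning with Switching Surfaces

The state space $X\subset\mathbb R^n$ and the action space $U$ are compact subsets of Euclidean spaces, and $\|\cdot\|$ is the maximum norm. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The noise variables $w_0,w_1,\dots$ are independent copies of a variable $w$ with an arbitrary distribution.

There are $K$ switching surfaces, and a *mode* is a sign vector $\sigma\in\{-1,1\}^K$. Each mode has dynamics $f_\sigma(x,u,w)\in X$ and a reward $\rho_\sigma(x,u)\in[0,1]$. The surfaces are the zero sets of the components of the *guard*
$$g(x,u)=g^0(x,u)+e(x)\in\mathbb R^K .$$
Here $g^0$ is the nominal guard and $e$ is a perturbation.

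*Assumption 1 (Continuous pieces):* The functions $f_\sigma(\cdot,\cdot,w)$, $\rho_\sigma$, and $g^0$ are continuous on $X\times U$, and $e$ is continuous on $X$. Each $f_\sigma$ is measurable in $w$.

This assumption holds throughout. The *violation* of a mode is
$$d_\sigma(x,u)=\max\{0,-\sigma_1g_1(x,u),\dots,-\sigma_Kg_K(x,u)\}.$$
The active mode $\sigma(x,u)$ is any Borel choice of a mode with zero violation, so the convention on the surfaces is arbitrary. The process follows the dynamics and the reward of the active mode. The problem is *deterministic* if no $f_\sigma$ depends on $w$.

Let $V^h$ be the expected discounted return of a policy $h$. Let $V^*$ be the supremum of the returns of all policies, which may be randomized and history-dependent. The backup in mode $\sigma$ is
$$T_\sigma V(x,u)=\rho_\sigma(x,u)+\gamma\,\mathbb E\,V(f_\sigma(x,u,w)).$$
Since $V^*$ may have jumps, we study convergence at individual states.

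## III. Fuzzy Q-iteration

An *approximator* consists of cores $x_1,\dots,x_N\in X$, Borel membership functions $\varphi_i\ge0$ with $\sum_i\varphi_i=1$, and actions $U_0=\{u_1,\dots,u_M\}\subset U$. It has *resolution* $\delta$ if
$$\sum_i\varphi_i(x)\|x-x_i\|\le\delta,\qquad \min_j\|u-u_j\|\le\delta\qquad\text{for all }x,u .$$
This covers triangular partitions, crisp partitions, and local kernel averages. Fuzzy Q-iteration [1], with expectations evaluated exactly, computes the fixed point of the contraction given by
$$\theta_{ij}=T_{\sigma(x_i,u_j)}\widehat V(x_i,u_j),\qquad \widehat V(x)=\max_j\sum_i\varphi_i(x)\theta_{ij}. \tag{1}$$

*Cautious fuzzy Q-iteration* with margin $r>0$ replaces the first equation by
$$\theta_{ij}=\min_\sigma\big[T_\sigma\widehat V+Hd_\sigma/r\big](x_i,u_j). \tag{2}$$
It needs the guards and the individual pieces, and its backup differs from (1) only where some $|g_l|<r$. Let $h_r$ be its greedy policy, which picks the first $u_j$ that maximizes $\sum_i\varphi_i(x)\theta_{ij}$. From now on, $\widehat V$ refers to (1).

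Both algorithms will be compared with an optimistic and a pessimistic problem:
$$\overline Q_r=\max_\sigma\big[T_\sigma\overline V_r-Hd_\sigma/r\big],\qquad \underline Q_r=\min_\sigma\big[T_\sigma\underline V_r+Hd_\sigma/r\big], \tag{3}$$
where $\overline V_r=\max_u\overline Q_r$ and $\underline V_r=\max_u\underline Q_r$. Some mode always has zero violation. Hence both equations define contractions on the continuous functions with values in $[0,H]$. Modes with $d_\sigma\ge r$ can be omitted from (3), and every maximizing mode has $d_\sigma\le r$.

We write $\underline V_r[e]$ when the perturbation matters. The dependence on $e$ is continuous in the uniform norm. As $r\downarrow0$, $\overline V_r$ decreases to an upper semicontinuous function $\overline V$, and $\underline V_r$ increases to a lower semicontinuous function $\underline V$.

*Proposition 1 (Enclosure):* Let $\omega_r$ be a concave, nondecreasing modulus of continuity of both functions in (3), for the distance $\|x-x'\|+\|u-u'\|$. At resolution $\delta$,
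$$\underline V_r-2H\omega_r(\delta)\le\widehat V\le\overline V_r+2H\omega_r(\delta),\qquad V^{h_r}\ge\underline V_r-4H^2\omega_r(\delta).$$
Moreover, $\underline V_r\le V^*\le\overline V_r$.

*Proof:* Put $\omega=\omega_r(\delta)$. By Jensen's inequality, interpolating either Q-function from the cores changes it by at most $\omega$. Restricting its maximum to $U_0$ costs at most $\omega$.

Let $D=\max_{i,j}(\theta_{ij}-\overline Q_r(x_i,u_j))$. Then $\widehat V\le\overline V_r+D+2\omega$. The active mode has zero violation, so (1) and (3) give $D\le\gamma(D+2\omega)$. Thus $D+2\omega\le2H\omega$. The lower bound is symmetric.

For the parameters of (2), the same argument applies to $D=\max_{i,j}|\theta_{ij}-\underline Q_r(x_i,u_j)|$. With $u=h_r(x)$, it follows that
$$T_{\sigma(x,u)}\underline V_r(x,u)\ge\underline Q_r(x,u)\ge\underline V_r(x)-2D-3\omega\ge\underline V_r(x)-4H\omega .$$
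Summing along trajectories bounds $V^{h_r}$, and letting $\delta\to0$ gives $V^*\ge\underline V_r$. Finally, $\overline V_r(x)\ge T_{\sigma(x,u)}\overline V_r(x,u)$ for every $u$, so no policy has return above $\overline V_r$. ■

## IV. Consistency Analysis

By Proposition 1, consistency holds wherever $\underline V=\overline V$. This section shows that the equality is typical.

A *plan* is a process $x_{t+1}=f_{\sigma_t}(x_t,u_t,w_t)$ in which the action $u_t$, the mode $\sigma_t$, and a stopping time $\tau\le\infty$ are all chosen freely. The choices may be randomized, but cannot anticipate the noise. The return of the plan is $\mathbb E\sum_{t<\tau}\gamma^t\rho_{\sigma_t}(x_t,u_t)$.

A plan has *tolerance* $r$ if $d_{\sigma_t}(x_t,u_t)\le r$ for $t<\tau$. It has *separation* $\eta>0$ if $x_t\in S_{\sigma_t}$ for $t<\tau$, where the $S_\sigma\subset X$ are fixed sets at mutual distances at least $\eta$. The first lemma shows that a separated plan becomes feasible after a displacement of the guards.

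*Lemma 1 (Realization):* Suppose a plan has initial distribution $\mu_0$, tolerance $r\ge0$ under $e$, and sets $S_\sigma$. Suppose that $r'>0$ and
$$\sigma_l(e'_l-e_l)\ge r+r'\quad\text{on }S_\sigma,\text{ for all }\sigma,l .$$
Then $\int\underline V_{r'}[e']\,d\mu_0$ is at least the return of the plan.

*Proof:* For $t<\tau$, the new guard satisfies $(\sigma_t)_l\,g'_l(x_t,u_t)\ge r'$ for every $l$. Hence $\sigma_t$ has zero violation, and every other mode has violation at least $r'$. So $V=\underline V_{r'}[e']$ satisfies $V(x_t)\ge T_{\sigma_t}V(x_t,u_t)$. Multiply by $\gamma^t$, sum over $t<\tau$, take expectations, and use $V\ge0$. ■

We need the following selection theorem [15, Prop. 7.33]. If $Y$ is a compact metric space, an upper semicontinuous function on a closed subset of $X\times Y$ with nonempty $x$-sections has a maximizer that is Borel in $x$.

*Lemma 2 (Stationarity):* There are a Borel policy $h$ and a Borel map $m$ from states to modes such that, for every $x$,
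$$d_{m(x)}(x,h(x))=0,\qquad \overline V(x)\le T_{m(x)}\overline V(x,h(x)).$$

*Proof:* Fix $x$, and let $(u_r,\sigma_r)$ attain $\overline V_r(x)$. Along some sequence $r\to0$, we have $\sigma_r=\sigma$ and $u_r\to u$. Since $d_\sigma(x,u_r)\le r$, we get $d_\sigma(x,u)=0$. For $r\le r'$,
$$\overline V(x)\le\overline V_r(x)\le T_\sigma\overline V_{r'}(x,u_r).$$
Letting $r\to0$ and then $r'\to0$ gives $\overline V(x)\le T_\sigma\overline V(x,u)$. The function $T_\sigma\overline V$ is a decreasing limit of continuous functions. Apply the selection theorem to it on the closed set $\{(x,u,\sigma):d_\sigma(x,u)=0\}$. ■

Let $\mathcal E$ be a separable Banach space that is continuously and densely embedded in $C(X;\mathbb R^K)$. When $X$ is a box, an example is $C^k(X;\mathbb R^K)$ for any integer $k\ge0$.

A *Lipschitz hypersurface* in $\mathcal E$ is the graph of a Lipschitz function over a closed hyperplane. It is nowhere dense. It is also null for every Gaussian measure with full support. Indeed, it meets at most once each line whose direction lies in a certain open cone, and this cone contains a Cameron–Martin vector.

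*Theorem 1 (Consistency):* Fix pieces and a nominal guard satisfying Assumption 1, and a Borel probability measure $\mu_0$ on $X$. For every $e\in\mathcal E$ outside countably many Lipschitz hypersurfaces, the following hold at $\mu_0$-almost every $x$.

1.1. *(No gap)* $\underline V(x)=V^*(x)=\overline V(x)$, and $V^*$ is continuous at $x$.

1.2. *(Values)* $\widehat V(x)\to V^*(x)$ along every sequence of approximators with $\delta\to0$.

1.3. *(Policies)* $\lim_{r\to0}\liminf_{\delta\to0}V^{h_r}(x)=V^*(x)$.

*Proof:* By Proposition 1 and semicontinuity, all three statements hold wherever $\underline V=\overline V$. It therefore suffices to cover the set of those $e$ for which, with some rational $q$,
$$\int\underline V[e]\,d\mu_0<q<\int\overline V[e]\,d\mu_0 .$$

Fix such $e$ and $q$. The plan that follows $(h,m)$ of Lemma 2 from $\mu_0$ has tolerance $0$ and return greater than $q$. Its occupation measure $\mu=\sum_t\gamma^t\operatorname{Law}(x_t)$ is finite. For any $\varepsilon>0$, there are therefore compact sets $S_\sigma\subset m^{-1}(\sigma)$ whose union misses $\mu$-mass at most $\varepsilon$.

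Stop the plan when it is first outside this union. The loss is at most $H\,\mathbb E\gamma^\tau\le H\varepsilon$. For small $\varepsilon$, we obtain a separated plan with return greater than $q$.

Fix in advance a countable set $\mathcal D\subset\mathcal E\setminus\{0\}$ that is dense in $C(X;\mathbb R^K)$. The sets $S_\sigma$ are compact and disjoint, so some $v\in\mathcal D$ satisfies $\sigma_lv_l\ge1$ on $S_\sigma$ for all $\sigma,l$. Define the cone
$$\mathcal C_v=\{z\in\mathcal E:\|z-tv\|_\infty<t\text{ for some }t>0\}.$$
If $z\in\mathcal C_v$, then $\sigma_lz_l\ge t-\|z-tv\|_\infty>0$ on $S_\sigma$. By Lemma 1, $e$ belongs to
$$\mathcal N_{q,v}=\Big\{e:\int\underline V[e]\,d\mu_0<q<\int\underline V[e+z]\,d\mu_0\ \text{ for all }z\in\mathcal C_v\Big\}.$$

There are countably many such sets. No two points of $\mathcal N_{q,v}$ differ by an element of $\mathcal C_v$. Write $\mathcal E=\mathbb Rv\oplus\mathcal E_0$ with $\mathcal E_0$ closed. If two points of $\mathcal N_{q,v}$ differ by $tv+z$ with $z\in\mathcal E_0$, then
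$$|t|\le\|z\|_\infty\le\text{const}\cdot\|z\|_{\mathcal E}.$$
Thus $\mathcal N_{q,v}$ is the graph of a Lipschitz function on a subset of $\mathcal E_0$. This function has a Lipschitz extension to $\mathcal E_0$. ■

## V. Convergence Rates

We now draw the perturbation at random and bound the expected error at an arbitrary fixed initial state $x_0$.

*Assumption 2:* The problem satisfies the following conditions.

2.1. *(Lipschitz data)* The functions $f_\sigma(\cdot,\cdot,w)$, $\rho_\sigma$, and $g^0$ have a common Lipschitz constant $L\ge2$.

2.2. *(Gaussian perturbation)* For some amplitude $\lambda>0$ and smoothness $s>1$,
$$e(x)=\lambda\sum_{j\ge0}2^{-js}\sum_{a\in\mathbb Z^n}\xi_{j,a}\,\beta(2^jx-a). \tag{4}$$
The $\xi_{j,a}$ are independent standard Gaussian vectors in $\mathbb R^K$. The function $\beta\ge0$ is smooth and supported in $[-1,1]^n$, and $\sum_a\beta(x-a)=1$.

The perturbation is drawn once and is then part of the model. The letter $C$ denotes constants that depend only on $X,K,\gamma,L,\lambda,s,\beta$.

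Fix $\nu\in(1,\min\{s,2\})$. On a cube containing $X$, level $j$ of (4) has expected Hölder norm $O(\sqrt{j+1}\,2^{-j(s-\nu)})$ in $C^\nu$. Hence $\mathbb E\|e\|_{C^\nu}<\infty$. In particular, the guard has a Lipschitz constant $\Lambda\ge L$ with $\mathbb E\Lambda\le C$.

Let $r\le1$. By induction, the $k$-th iterate from zero of either contraction in (3) has Lipschitz constant at most $2H\Lambda L^k/r$. It is also within $H\gamma^k$ of the fixed point. Optimizing over $k$ shows that we may take
$$\omega_r(t)=C(\Lambda t/r)^\alpha,\qquad\alpha=\frac{\log(1/\gamma)}{\log(L/\gamma)}. \tag{5}$$

The next lemma shows that a small displacement of the guards helps little on average. This holds even when its direction is chosen after seeing $e$.

*Lemma 3 (Stability):* For $r>0$ and $\eta\in(0,1]$, there is a random variable $Z_{\eta,r}\ge0$ with $\mathbb EZ_{\eta,r}\le Cr\eta^{-n-s}$ and the following property. For each $l$, let $S_l^+,S_l^-\subset X$ be at distance at least $\eta$. Suppose that $\underline V_r[e'](x_0)\ge q$ for every continuous $e'$ with
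$$\pm(e'_l-e_l)\ge2r\quad\text{on }S_l^\pm,\qquad l=1,\dots,K. \tag{6}$$
Then $\underline V_r[e](x_0)\ge q-Z_{\eta,r}$. The sets and the number $q$ may depend on $e$.

*Proof:* Choose $j$ with $\eta/8<2^{-j}\le\eta/4$. Let $z_1,\dots,z_D$ be those scalar coefficients $\lambda2^{-js}(\xi_{j,a})_l$ whose bumps do not vanish on $X$. There are $D\le C\eta^{-n}$ of them. They are independent, with densities at most $C\eta^{-s}$.

Condition on all other coefficients and write $F(z)=\underline V_r[e](x_0)$. For $0\le i\le D$, define
$$\Psi_i(z)=\max_{c\in\{-1,1\}^D}\ \inf_t\ F(z_1+c_1t_1,\dots,z_D+c_Dt_D),$$
where $t_1,\dots,t_i\ge2r$ and $t_{i+1},\dots,t_D\ge0$. These functions are measurable because $F$ is continuous. They increase with $i$, and $\Psi_0\le F$. Set $Z_{\eta,r}=\Psi_D-\Psi_0$.

Fix every coordinate except $z_i$, and split the maximum according to $c_i$. This gives
$$\Psi_{i-1}=\max\{A(z_i),B(z_i)\},\qquad\Psi_i=\max\{A(z_i+2r),B(z_i-2r)\},$$
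where $A$ is nondecreasing, $B$ is nonincreasing, and both take values in $[0,H]$. Consequently, $\int(\Psi_i-\Psi_{i-1})\,dz_i\le4rH$. Multiplying by the density bound and summing over $i$ proves the estimate for $\mathbb EZ_{\eta,r}$.

No bump of level $j$ meets both $S_l^+$ and $S_l^-$. Give each coefficient the sign of the set that its bump meets, if any. Since the bumps sum to one, every choice of $t_1,\dots,t_D\ge2r$ then yields (6). Thus $\Psi_D\ge q$, and $F\ge\Psi_0\ge q-Z_{\eta,r}$. ■

To apply Lemma 3, we need a good plan whose tolerance is much smaller than its separation. For $\varepsilon\in(0,1/2)$, put
$$k=\Big\lceil\frac{\log\varepsilon}{\log\gamma}\Big\rceil,\qquad a=\frac{2^{K+1}}{\gamma},\qquad\kappa=\frac{\varepsilon}{ka^k},\qquad p=\lceil2(n+s)+2\rceil .$$
Let $r_0$ be the largest power of $2$ not exceeding $\min\{\kappa,\ \varepsilon^{1+1/\alpha},\ \varepsilon/(2kL^k)\}$. Both $\kappa$ and $r_0$ are at least $\varepsilon^C$. Define the scales
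$$r_{j+1}=r_j^{\,p},\qquad\bar r_j=r_{j+1}/r_j .$$
Let $J=k$ for a deterministic problem, and $J=\lceil H/\kappa\rceil^2$ otherwise.

*Lemma 4 (Separated plans):* Fix $e$ with $\Lambda\le1/\varepsilon$. For some $j<J$, there is a plan from $x_0$ with separation $r_j^2$, tolerance $\bar r_j$, and return at least $\overline V_{r_J}(x_0)-C\varepsilon$.

*Proof:* It suffices to construct a non-anticipating *reference sequence* $(y_t,u_t,\sigma_t)$, defined for $t<\tau\le k$, with the following properties.

- (a) $\|y_0-x_0\|\le kr_{j+1}$ and $\|y_{t+1}-f_{\sigma_t}(y_t,u_t,w_t)\|\le kr_{j+1}$.
- (b) $d_{\sigma_t}(y_t,u_t)\le r_{j+1}$.
- (c) $y_t\in S_{\sigma_t}$, for fixed sets at mutual distances at least $2r_j^2$.
- (d) $\mathbb E\sum_{t<\tau}\gamma^t\rho_{\sigma_t}(y_t,u_t)\ge\overline V_{r_J}(x_0)-C\varepsilon$.

Indeed, run the plan from $x_0$ with the same actions, modes, noise, and stopping time. By (a),
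$$\|x_t-y_t\|\le kL^kr_{j+1}\le\varepsilon\bar r_j/2 .$$
The tolerance is therefore at most $r_{j+1}+\bar r_j/2\le\bar r_j$. The separation is at least $2r_j^2-\bar r_j\ge r_j^2$. The return differs from that of the reference sequence by at most $HL\varepsilon$.

*Deterministic problems.* Let $z_0=x_0,z_1,\dots,z_{k-1}$ be the trajectory generated by maximizing actions and modes for $\overline V_{r_J}$. Its violations are at most $r_J$. Its first $k$ discounted rewards sum to at least $\overline V_{r_J}(x_0)-H\varepsilon$.

Join two of these points if their distance is at most $r_j$. The number of connected components is nondecreasing in $j$ and lies between $1$ and $k$. Hence the components for $j$ and $j+1$ coincide for some $j<k$. These components have diameters at most $kr_{j+1}$ and mutual distances greater than $r_j$.

Form a finite decision process whose states are the components. In a component, the controller may choose any index $t$ for which $z_t$ lies in it. It receives the reward of step $t$ and moves to the component of $z_{t+1}$, or stops if $t=k-1$.

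The original trajectory is feasible in this process. An optimal stationary policy does at least as well, and uses only one index in each component. Follow this policy for at most $k$ steps, which loses at most $H\varepsilon$. The states, actions, and modes of the chosen indices satisfy (a)–(d).

*Stochastic problems.* The construction has three steps.

*Step 1: choice of scales.* Put $I=\lceil H/\kappa\rceil$. The sequence $\overline V_{r_j}(x_0)$ is nonincreasing and lies in $[0,H]$. So there is an index $i\le J-I$ with
$$\overline V_{r_i}(x_0)-\overline V_{r_{i+I}}(x_0)\le\kappa. \tag{7}$$
Let $(h,m)$ be a Borel maximizing action and mode for $\overline V_{r_{i+I}}$. Let $\Pi$ be the resulting transition kernel, and let $\mu$ be its occupation measure from $x_0$. Then $\mu(X)=H$, $\mu(\{x_0\})\ge1$, and $\gamma\mu\Pi\le\mu$.

Take nested grids of half-open cubes with sides $r_j$, all with a common shift. For a uniformly random shift, the expected $\mu$-mass within $2r_j^2$ of the walls of grid $j$ is at most $4nHr_j$. Fix a shift for which these masses sum, over all $j$, to at most $8nHr_0$. Define
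$$E_j=\sum_{R\text{ in grid }j}\ \max_\sigma\ \mu\big(R\cap m^{-1}(\sigma)\big).$$
This sequence is nondecreasing and lies in $[0,H]$. Hence $E_{j+1}-E_j\le\kappa$ for some $j$ with $i\le j<i+I$. Fix this $j$.

For each cube $R$ of grid $j$, let $\sigma_R$ attain the maximum. Call a cube $R'\subset R$ of grid $j+1$ *good* if its distance from the boundary of $R$ is at least $r_j^2$ and
$$\mu\big(R'\cap m^{-1}(\sigma_R)\big)\ge2^{-K-1}\mu(R')>0. \tag{8}$$
A cube that fails (8) contributes at least $2^{-K-1}\mu(R')$ to $E_{j+1}-E_j$. A cube that fails the distance condition lies within $2r_j^2$ of a wall. So the cubes that are not good have total mass at most $C\kappa$.

*Step 2: the reference sequence.* Put $z_0=x_0$. Stop at time $t$ if $t=k$ or if $z_t$ is not in a good cube. Otherwise, let $z_t\in R'\subset R$, and draw $y_t$ from $\mu$ conditioned on $R'\cap m^{-1}(\sigma_R)$. Set
$$u_t=h(y_t),\qquad\sigma_t=\sigma_R,\qquad z_{t+1}=f_{\sigma_t}(y_t,u_t,w_t).$$
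Properties (a)–(c) hold by construction.

By (8), redrawing the state increases a bound on the density with respect to $\mu$ by a factor of at most $2^{K+1}$. A transition increases it by a factor of at most $1/\gamma$. By induction,
$$\mathbb P(z_t\in\cdot\,,\ \tau\ge t)\le a^t\mu,\qquad\mathbb P(y_t\in\cdot\,,\ \tau>t)\le a^{t+1}\mu. \tag{9}$$
In particular, $\mathbb P(\tau<k)\le Cka^k\kappa=C\varepsilon$.

*Step 3: the return.* Let $W=\overline V_{\bar r_j}$. By (5),
$$|W(y_t)-W(z_t)|\le C(r_0/\varepsilon)^\alpha\le C\varepsilon .$$
Define
$$\Delta(y)=W(y)-T_{m(y)}W(y,h(y))+Hd_{m(y)}(y,h(y))/r_{i+I}.$$
Since $r_{i+I}\le\bar r_j$, equation (3) gives $\Delta\ge0$. Since $\bar r_j\le r_i$, summing along the process generated by $(h,m)$ and using (7) gives
$$\int\Delta\,d\mu=W(x_0)-\overline V_{r_{i+I}}(x_0)\le\kappa .$$
By (9), $\mathbb E\sum_{t<\tau}\Delta(y_t)\le ka^k\kappa=\varepsilon$. For $t<\tau$, we also have
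$$T_{\sigma_t}W(y_t,u_t)\ge W(z_t)-C\varepsilon-\Delta(y_t).$$
Multiply by $\gamma^t$, sum, and take expectations. The return is at least $W(x_0)-H\,\mathbb E\gamma^\tau-C\varepsilon$. Since $\mathbb E\gamma^\tau\le\gamma^k+\mathbb P(\tau<k)\le C\varepsilon$ and $W\ge\overline V_{r_J}$, property (d) follows. ■

A much faster rate holds when the better side of each guard is known from the state alone.

*Assumption 3 (Monotone reward jumps):* The dynamics $f_\sigma$ does not depend on $\sigma$. There are $L$-Lipschitz functions $c_l:X\to\mathbb R$ such that changing $\sigma_l$ from $-1$ to $1$, with the other signs fixed, changes $\rho_\sigma(x,u)$ by an amount between $0$ and $c_l(x)$.

The functions $c_l$ may change sign. The assumption covers, for example, sums of constant bonuses and penalties on boxes, each box having its own guards.

*Theorem 2 (Rates):* Let Assumption 2 hold, let $\delta\le1/20$, and put $r=\sqrt\delta$. There is a random variable $\operatorname{Err}(\delta)$ that bounds both $|\widehat V(x_0)-V^*(x_0)|$ and $V^*(x_0)-V^{h_r}(x_0)$, for all approximators of resolution $\delta$. It satisfies the following bounds, where $b,C>0$ depend only on $X,K,\gamma,L,\lambda,s,\beta$.

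2.1. *(General problems)* $\mathbb E\operatorname{Err}(\delta)\le C\,(\log\log(1/\delta))^{-b}$.

2.2. *(Deterministic problems)* $\mathbb E\operatorname{Err}(\delta)\le C\,(\log(1/\delta))^{-b}$.

2.3. *(Under Assumption 3)* $\mathbb E\operatorname{Err}(\delta)\le C\delta^b$.

*Proof:* Let $G_r=\overline V_r(x_0)-\underline V_r(x_0)$, which is nondecreasing in $r$. By Proposition 1, we may take $\operatorname{Err}(\delta)=G_r+4H^2\omega_r(\delta)$. By (5), the second term has expectation at most $C\delta^{\alpha/2}$.

Suppose $\Lambda\le1/\varepsilon$, and take the plan of Lemma 4 with its sets $S_\sigma$. Put $S_l^\pm=\bigcup_{\sigma:\sigma_l=\pm1}S_\sigma$. Lemmas 1 and 3, with margin $\bar r_j$, give
$$\underline V_{r_J}(x_0)\ge\underline V_{\bar r_j}(x_0)\ge\overline V_{r_J}(x_0)-C\varepsilon-Z_{r_j^2,\bar r_j}.$$
The choice of $p$ ensures that $\mathbb EZ_{r_j^2,\bar r_j}\le Cr_j$. The index $j$ depends on $e$, so we sum over its possible values:
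$$\mathbb EG_{r_J}\le C\varepsilon+C\sum_{j<J}r_j+H\,\mathbb P(\Lambda>1/\varepsilon)\le C\varepsilon .$$
Now $\log(1/r_J)=p^J\log(1/r_0)$. This is at most $\exp(\varepsilon^{-C})$ in general, and at most $\varepsilon^{-C}$ for deterministic problems. For small $\delta$, we can therefore ensure $r_J\ge\sqrt\delta$ by taking $\varepsilon$ to be a small negative power of $\log\log(1/\delta)$ or $\log(1/\delta)$, respectively. This proves 2.1 and 2.2; larger $\delta$ only affect $C$.

For 2.3, put $S_l^\pm=\{x:\pm c_l(x)\ge\varepsilon\}$. These sets are at distance at least $\varepsilon/L$. Let $e'$ satisfy (6). At any $(x,u)$, let $\sigma$ have violation below $r$ under $e$, and let $\sigma'$ have violation below $r$ under $e'$.

If $x\in S_l^\pm$ and $\sigma_l=\pm1$, then $\sigma'_l=\sigma_l$. So each sign change on the way from $\sigma$ to $\sigma'$ lowers the reward by at most $\varepsilon$. Comparing the two contractions in (3) gives
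$$\underline V_r[e']\ge\overline V_r[e]-HK\varepsilon .$$
By Lemma 3, $\mathbb EG_r\le C(\varepsilon+r\varepsilon^{-n-s})$. Take $\varepsilon=r^{1/(n+s+1)}$. ■

## VI. Lower Bounds and Examples

The slow rates in Theorem 2 already occur with continuous dynamics and a reward equal to the parity of three signs.

*Theorem 3 (Lower bounds):* Fix $\gamma,\lambda,s,\beta$, with $n=15$ and $K=3$. There are a deterministic and a stochastic problem with continuous dynamics satisfying Assumption 2, an initial state $x_0$, and constants $b,c>0$ with the following property. Let $U_0$ be any set of $M\ge20$ actions chosen independently of $e$. With probability at least $c$, every policy $h$ with actions in $U_0$ satisfies
$$V^*(x_0)-V^h(x_0)\ge\begin{cases}c\,(\log M)^{-b}&\text{in the deterministic problem,}\\ c\,(\log\log M)^{-2}&\text{in the stochastic problem.}\end{cases}$$

*Proof:* Choose $\eta_1>0$ with $12\eta_1^{\nu-1}\le1/2$, and put $\eta_{i+1}=12\eta_i^\nu$ and $\zeta=\eta_1/8$. Then $\eta_1\le1/24$ and $\eta_{i+1}\le\eta_i/2$. Also, $\eta_i\le\exp(-c'\nu^i)$ for some $c'>0$.

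An action is a pair $u=(y,A)\in\mathbb R^3\times\mathbb R^{3\times3}$ with all entries in $[-\zeta,\zeta]$. The state space is $X=U\times[-1,1]^3$. The guard depends only on the state, and its nominal value at $((y,A),v)$ is $y+v+Av$. The reward is $1$ if $\sigma_1\sigma_2\sigma_3=1$, and $0$ otherwise.

At the state $(u,v)$, write the perturbed guard as
$$g=Y(u)+B(u)v+R(u,v),$$
where $Y(u)=y+e(u,0)$ and $B(u)=\mathrm{Id}+A+\partial_ve(u,0)$. Let $\mathcal A$ be the event that, throughout $X$, all entries of $e$ and $\partial_ve$ lie in $[-\zeta,\zeta]$ and $\|R(u,v)\|\le\|v\|^\nu/2$.

This event contains a ball about zero in $C^\nu$, and such balls have positive probability. Indeed, a far enough tail of (4) is small with probability at least $1/2$. The finitely many other coefficients are independently small with positive probability. We work on $\mathcal A$.

*Test points.* Level $i$ consists of twelve points $v$, one for each coordinate $l$ and each pair of signs $\pi,\pi'$. Coordinate $l$ equals $\pi\pi'\eta_i^\nu$, and the other two equal $\pi\eta_i$ and $\pi'\eta_i$. An action $u$ *passes* $v$ if the reward at the state $(u,v)$ is $1$. We take the active sign to be $1$ where a guard vanishes.

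*Some action passes every test.* The map $u\mapsto-(e(u,0),\partial_ve(u,0))$ sends $U$ continuously into itself. By Brouwer's theorem, it has a fixed point $u^*$. There $Y=0$ and $B=\mathrm{Id}$, so $\|g-v\|\le\eta_i^\nu/2$ at every test point of level $i$. Hence $g$ has the same signs as $v$, and the product of these signs is positive.

*Passing tests requires precision.* We claim that if $u$ passes all tests of levels $1,\dots,i$, then
$$\|Y(u)\|\le\eta_{i+1}/4. \tag{10}$$
For $i=0$, this follows from $\|Y\|\le2\zeta$. Suppose that $\|Y\|\le\eta_i/4$ and that $u$ passes level $i$. At each test point of that level,
$$\|g-v\|\le\eta_i/4+6\zeta\eta_i+\eta_i^\nu/2<\eta_i .$$
Fix $l$. The other two coordinates of $g$ have signs $\pi$ and $\pi'$, so passing requires $\pi\pi'g_l\ge0$. Summing over the four sign pairs gives
$$\sum|g_l|=\sum\pi\pi'g_l=4B_{ll}\eta_i^\nu+\sum\pi\pi'R_l\le7\eta_i^\nu .$$
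The four test points sum to zero, so $\sum g_l=4Y_l+\sum R_l$. Thus $|Y_l|\le9\eta_i^\nu/4\le\eta_{i+1}/4$, which proves (10).

For a fixed $u$, the variable $Y_1(u)$ is Gaussian, with variance bounded below uniformly in $u$. Hence some action in $U_0$ satisfies (10) with probability at most $CM\eta_{i+1}$. This is at most $\mathbb P(\mathcal A)/2$ for some $i\le\log\log M/\log\nu+C$.

List the test points level by level as $v_1,v_2,\dots$. We have shown that, with probability at least $\mathbb P(\mathcal A)/2$, some action in $U$ passes all of them while every action in $U_0$ fails one of the first $12i$.

*Dynamics.* Put $v_0=(1,1,1)$ and $x_0=(0,v_0)$. On $\mathcal A$, the reward at $x_0$ is $1$.

In the stochastic problem, let $f(x,u,w)=(u,v_w)$, where $\mathbb P(w=t)=1/(t(t+1))$ for $t\ge1$. Repeating $u^*$ earns $H$. A policy with actions in $U_0$ loses at least $\gamma/(12i(12i+1))$ at time $1$.

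For the deterministic problem, observe that for $t<t'$,
$$\|v_t-v_{t'}\|\ge\|v_t\|/2,\qquad\|v_{t+1}-v_{t'+1}\|\le2\|v_t\| .$$
So $v_t\mapsto v_{t+1}$ extends to a Lipschitz map $\phi$ of $[-1,1]^3$ into itself. With $\chi(v)=\max\{0,2\|v\|-1\}$, define
$$f((u',v),u)=\big((1-\chi(v))u'+\chi(v)u,\ \phi(v)\big).$$
If the first action is $u$, the state at time $t\ge1$ is $(u,v_t)$. The action $u^*$ earns $H$, whereas every action in $U_0$ loses at least $\gamma^{12i}$. Substituting the bound on $i$ completes both cases. ■

A uniform action grid of resolution $\delta$ has $M=O(\delta^{-12})$ points. So the policy bounds in 2.1 and 2.2 are sharp up to $b$.

The same holds for the value bounds. Keep $U_0$ fixed and refine the state partition. The proof of Theorem 2, applied with action space $U_0$, gives $G_r\downarrow0$ almost surely. Hence $\widehat V(x_0)$ tends to the best return attainable with $U_0$, which has the deficit stated in Theorem 3.

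### Discussion

Three examples explain the restrictions in Theorem 1.

*Exceptional problems exist.* Let $X=U=[-1,1]$, $f(x,u)=u$, and $\psi(x)=\mathbf 1\{x>0\}$. Take the shaping reward [16]
$$\rho(x,u)=\tfrac12\big(1+\gamma\psi(u)-\psi(x)\big).$$
Every policy has return $(H-\psi(x))/2$. With $\tilde\psi=\sum_i\psi(x_i)\varphi_i$, substitution in (1) gives
$$\widehat V=\tfrac12\Big(H-\tilde\psi+\gamma H\max_j(\psi-\tilde\psi)(u_j)\Big).$$
Use a triangular partition with a core at $0$, and place an action halfway to the next positive core. Then $\widehat V\ge V^*+\gamma H/4$ everywhere, however fine the partition is.

The cause is that the same boundary is tested twice, first through $f(x,u)$ and then through the next state. The discontinuous reward in the experiment of [1] has this structure too. If the two guards $u$ and $x$ are perturbed independently as in (4), the present example has a polynomial rate by 2.3.

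*Constant shifts of the guards are not enough.* Let $X=[-1,1]\times\{0,1\}$ and $U=[-1,1]$, with transitions $(y,0)\mapsto(y,1)$ and $(y,1)\mapsto(u,0)$. Use the single guard $y-c$. Give reward $1$ at $(y,0)$ if $y>c$, reward $1$ at $(y,1)$ if $y\le c$, and reward $0$ otherwise. For a given $y$, the process earns only one of the two rewards. The optimistic problem earns both by choosing $u=c$. So the gap persists for every $c\in(-1,1)$.

*The ordinary greedy policy can fail.* Let $X=U=[0,1]$, $f(x,u)=u$, and $\rho(x,u)=\frac12\mathbf 1\{x\le c\}+\frac\gamma4u$. With a crisp partition, the greedy policy of (1) chooses the largest action whose cell has its core in $[0,c]$. For every $c\in(0,1)$, there are arbitrarily fine approximators in which this action exceeds $c$. The policy then never receives the bonus after time $0$. This is why the policy guarantees use (2).

## VII. Conclusions and Future Work

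For discounted problems on compact spaces with finitely many continuous pieces, fuzzy Q-iteration computes the optimal value in the limit, at almost every state and for almost every placement of the switching surfaces. A cautious backup also yields near-optimal policies. Under Assumption 2, the worst-case rate is logarithmic for deterministic problems and doubly logarithmic for stochastic ones. It is polynomial when the dynamics is continuous and the reward jumps are monotone.

The exponents in the upper and lower bounds do not match. The lower bounds use three intersecting surfaces and states that accumulate very quickly. It remains open whether deterministic problems with a single surface, or generic piecewise affine systems, admit polynomial rates. The lower bounds also leave room for methods that adapt their actions to the guards.
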